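# The exact parameter range for local convergence of the modified inexact Levenberg-Marquardt method on analytic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified inexact Levenberg-Marquardt method (LMM) of Bao, Yu, Wang, Hu and Yao solves the dual form of the LM subproblem, with regularization parameter $\|f(x_k)\|^\delta$ and a residual of norm at most $\theta\|f(x_k)\|^\nu$, where $\delta,\nu>0$ and $0<\theta<1$. We show that the method converges locally, for all admissible residuals, near every zero of every real analytic map if and only if $\delta\le1\le\nu$ and $(\delta,\nu)\ne(1,1)$. In particular, a constant relative residual is allowed when $\delta<1$. No assumption is made on the rank of the Jacobian or on the order of an error bound. The proof rests on a potential function with respect to which the map satisfies an approximate Euler identity. For all other parameter pairs, polynomial counterexamples in two variables are constructed.

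**Key words.** nonlinear least squares problems, inexact Levenberg-Marquardt method, dual residual, singular solutions, subanalytic functions.

**AMS subject classification.** 65H10, 65K05, 32B20

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R^m$ be continuously differentiable. We are concerned with zero-residual solutions of the nonlinear least squares problem

$$\min_{x\in\mathbb R^n}\ \phi(x):=\tfrac12\|f(x)\|^2. \tag{1.1}$$

The Levenberg-Marquardt method (LMM) obtains its step from

$$\left(f'(x_k)^Tf'(x_k)+\lambda_k\mathbb I_n\right)d=-f'(x_k)^Tf(x_k). \tag{1.2}$$

Its local theory is usually based on an error bound of order $\beta$, that is, $\mu\,\mathrm d(x,f^{-1}(0))\le\|f(x)\|^\beta$ near a solution for some $\mu>0$. For $\beta=1$, quadratic convergence was proved in [9, 18], and inexact solutions of (1.2) were treated in [6, 8, 11]. See [17] for inexact steps under Hölder error bounds.

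For underdetermined problems, Bao et al. [3] replaced (1.2) by its $m\times m$ dual and measured the inexactness there. We state their method with unrestricted exponents.

**Algorithm MILM**

**Step 0** Choose $x_0\in\mathbb R^n$, $\delta>0$, $\nu>0$ and $\theta\in(0,1)$. Set $k:=0$.

**Step 1** If $f(x_k)=0$, stop.

**Step 2** With $\lambda_k:=\|f(x_k)\|^\delta$, find any $s_k$ such that

$$r_k:=\left(f'(x_k)f'(x_k)^T+\lambda_k\mathbb I_m\right)s_k+f(x_k)\quad\text{satisfies}\quad\|r_k\|\le\theta\|f(x_k)\|^\nu. \tag{1.3}$$

**Step 3** Set $x_{k+1}:=x_k+f'(x_k)^Ts_k$ and $k:=k+1$, and return to Step 1.

Superlinear convergence was shown in [3] for $\delta\in(0,1]$ and $\nu\in[1+\frac\delta2,2]$, assuming a Lipschitz Jacobian and an error bound of order $\beta>\frac2{2+\delta}$. This assumption already excludes $f(x)=x^2$. For more singular problems, the closest result that we know is that of Ahookhosh et al. [2]. They proved local convergence of the *exact* LMM under the Łojasiewicz gradient inequality for $\phi$, provided that the regularization exponent is below a bound depending on the Łojasiewicz exponent.

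In the present paper, we determine how far the parameters in [3] can be relaxed if local convergence is to hold on all analytic systems. The answer (Theorem 5.1) is

$$\delta\le1\le\nu\qquad\text{and}\qquad(\delta,\nu)\ne(1,1). \tag{1.4}$$

This range contains the one above. Within it, sequences starting near a zero of an analytic map also satisfy $\sum_k\|f(x_k)\|^{2-\delta}<\infty$, and no smaller exponent works for all analytic maps. Thus superlinear convergence is necessarily lost in this generality.

The result depends on the residual being measured in the dual system. If the same tolerance is applied to (1.2), the iteration can stall on a polynomial whenever $\nu<2$ (Remark 5.1). Moreover, the result does not follow from the Łojasiewicz inequality for $\phi$, the tool used in [1, 2]. For every $\nu<\frac32$, Algorithm MILM can stall on a $C^2$ map for which $\phi$ is a monomial (Remark 5.2).

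Our approach is motivated by homogeneous maps. If $f$ is homogeneous of degree $p$, Euler's identity $f'(x)x=pf(x)$ gives $\langle x,f'(x)^Ts\rangle=p\langle f(x),s\rangle$. Hence the dual variable controls the change in $\|x\|^2$, however ill-conditioned $f'(x)$ is. Hanke [12] used a computation of this kind under a tangential cone condition. For an arbitrary analytic map, we construct a substitute $\Psi$ for the squared distance, with supergradients $g$ satisfying

$$f'(x)g(x)=f(x)\log\frac1{\|f(x)\|}+O(\|f(x)\|).$$

The logarithm makes the error term relatively small, and this is what permits every $\theta<1$.

The construction borrows two ideas. One is the use of relative derivative bounds and extension by increasing dimension, from the theory of Lipschitz stratifications [15, 16]; such bounds also appear in recent work on gradient trajectories [19]. The other is the refinement of convex constraints by Helly's theorem, from Fefferman's work on Whitney's problem [10]. Stratifications have been applied in a different way to subgradient sequences in [4, 13].

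Section 2 collects preliminary results, and section 3 constructs the potential. Section 4 proves convergence under (1.4), for Algorithm MILM and for its global version with the Armijo rule. Section 5 contains the counterexamples.

## 2 Notations and preliminary results

We write $\mathbf B(x,r)$ for the closed Euclidean ball, $\mathrm d(x,W)$ for the distance to a set, and $T_aA$ for the tangent space of an embedded manifold. For scalars and vectors $v$, put

$$E(v):=v\log\frac1{\|v\|},\qquad\omega(v):=\frac12\|v\|^2\log\frac1{\|v\|},$$

with $E(0)=0$ and $\omega(0)=0$. Then $\nabla\omega(v)=E(v)-v/2$. For $a\in\mathbb R^N$ and $K\ge0$, define the box

$$\mathcal E_K(a):=\{v\in\mathbb R^N:\ |v_i-E(a_i)|\le K|a_i|\text{ for all }i\}.$$

Since $|a_i|\log(\|a\|/|a_i|)\le\|a\|$, we have

$$\|v-E(a)\|\le(K+\sqrt N)\|a\|\qquad\text{for }v\in\mathcal E_K(a). \tag{2.1}$$

**Lemma 2.1.** *Let $R(u,v):=\omega(u+v)-\omega(u)-\langle\nabla\omega(u),v\rangle-\omega(v)$. There is $c_0>0$ such that*

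$$-c_0\left(\|v\|^2+\|u\|\|v\|\right)\le R(u,v)\le c_0\|v\|^2\qquad\text{for all }u,v\in\mathbb R^n.$$

*Proof.* For $t>0$ we have $R(tu,tv)=t^2R(u,v)$, because the terms in $\log t$ cancel. So we may assume $\|v\|=1$, and then $\omega(v)=0$. For $\|u\|\le2$, $R$ is bounded by continuity. For $\|u\|>2$ and $y\in[u,u+v]$, each eigenvalue of $\nabla^2\omega(y)$ is $-\log\|y\|-\frac12$ or $-\log\|y\|-\frac32$. These lie in $[-\|u\|-2,0]$, and Taylor's formula gives the claim. □

Throughout, *subanalytic* means globally subanalytic. Polynomials are subanalytic, as are restrictions of analytic maps to closed balls within their domains. We use the following standard facts [7].

- Sets defined from subanalytic sets by first-order formulas are subanalytic, and subanalytic families of nonempty sets have subanalytic selections.
- Every subanalytic set is a finite disjoint union of subanalytic $C^2$ cells, which are embedded manifolds.
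- One has $\dim(\overline A\setminus A)<\dim A$ for nonempty subanalytic $A$. A subanalytic subset of $\mathbb R^j$ with empty interior has dimension less than $j$.

For $j\ge1$, a *$j$-sheet* is a bounded subanalytic set which, in suitable orthonormal coordinates, is the graph of a $C^2$ map $\varphi:\Omega\to\mathbb R^{n-j}$, where $\Omega\subseteq\mathbb R^j$ is nonempty and open and $\|\varphi'\|\le1$. Every bounded subanalytic set of dimension $j\ge1$ is the union of finitely many $j$-sheets and a subanalytic set of smaller dimension. To see this, decompose it so that the tangent planes of each $j$-dimensional cell are close to one fixed plane. Then decompose each such cell again, in coordinates adapted to that plane.

Next is the preparation theorem of Parusiński [16] and Lion and Rolin [14], as stated in [5, Theorem 2.4].

**Lemma 2.2.** *Let finitely many subanalytic functions be given on a subanalytic set $B\subseteq\mathbb R^{j-1}\times\mathbb R$, with variables $(\tau,t)$. Then $B$ has a finite subanalytic partition into graphs $\{\tau\in D,\ t=b(\tau)\}$ and bands $\{\tau\in D,\ b_1(\tau)<t<b_2(\tau)\}$, where $b_1\equiv-\infty$ or $b_2\equiv+\infty$ is allowed, with the following property. For each band there is a subanalytic function $c$ on $D$, whose graph misses the band, such that each given function $h$ has there the form*

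$$h=\mu_0\cdot u(\mu_1,\dots,\mu_l),\qquad\mu_i=a_i(\tau)|t-c(\tau)|^{q_i}.$$

*Here the $a_i$ are subanalytic, $q_i\in\mathbb Q$, the map $(\mu_1,\dots,\mu_l)$ is bounded, and $u$ is analytic and nonvanishing near the closure of its range.*

We need two consequences. The first is a known type of estimate; compare [15, 16].

**Lemma 2.3.** *Let $h:\mathbb R^{j-1}\times\mathbb R\to\mathbb R^N$ be subanalytic. There are $C>0$ and a subanalytic set $Z\subseteq\mathbb R^j$, whose fibres $Z_\tau$ are nonempty and have at most $C$ points, such that $\partial_th$ exists off $Z$ and*

$$|\partial_th_i(\tau,t)|\le\frac{C|h_i(\tau,t)|}{\mathrm d(t,Z_\tau)}\le\frac{C|h_i(\tau,t)|}{\mathrm d((\tau,t),Z)}.$$

*Proof.* Apply Lemma 2.2. Let $Z$ be the union of $\{t=0\}$, the graphs in the partition and the graphs of the functions $c$. On a band, $\partial_t\mu_i=q_i\mu_i/(t-c(\tau))$, while $\mu_1,\dots,\mu_l$ and $\nabla u/u$ are bounded. The estimate follows. □

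**Lemma 2.4.** *Let $B\subseteq\mathbb R^j$ and $h:B\to\mathbb R^N$ be subanalytic. There is $K$ such that, for each $\xi\in B$, some map $\gamma:(-\epsilon,\epsilon)\to B$ with $\gamma(0)=\xi$ has the property that $(h\circ\gamma)'(0)$ exists and belongs to $\mathcal E_K(h(\xi))$.*

*Proof.* We use induction on $j$. For $j=0$, take $\gamma$ constant and $K$ large. For $j\ge1$, it suffices to treat one piece given by Lemma 2.2. On a graph, $h$ is a function of $\tau$, and the induction hypothesis applies.

On a band, let $\xi=(\tau,t)$ and $y:=t-c(\tau)\ne0$. Apply the induction hypothesis on $D$ to the list consisting of $c$, the finite ones among $b_1,b_2$, and all the coefficients $a_i$. This gives a map $\tilde\gamma$ with $\tilde\gamma(0)=\tau$. Set

$$\gamma(\eta):=\left(\tilde\gamma(\eta),\ c(\tilde\gamma(\eta))+y|y|^{-\eta}\right).$$

The listed functions are continuous at $0$ along $\tilde\gamma$, so $\gamma(\eta)$ lies in the band for small $\eta$. Along $\gamma$, the derivative at $0$ of $\mu_i$ is

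$$\left(E(a_i)+O(|a_i|)\right)|y|^{q_i}+q_i\mu_i\log\frac1{|y|}=E(\mu_i)+O(|\mu_i|),$$

uniformly in $\xi$. For $i\ge1$ this is bounded, so $u(\mu_1,\dots,\mu_l)$ has a bounded derivative. Since $\log|u|$ is also bounded, the derivative of $\mu_0u$ is $E(\mu_0)u+O(|\mu_0|)=E(\mu_0u)+O(|\mu_0u|)$. □

## 3 A logarithmic Euler potential

This section constructs the function $\Psi$. The induction requires a more general setting than that of a single map.

A *constraint family* is a finite collection $\mathcal A$ of subanalytic $C^1$ submanifolds $A\subseteq\mathbb R^n\times\mathbb R^{N_A}$, where $N_A\ge0$. Let $\pi$ denote the projection onto $\mathbb R^n$. Define

$$G_K(A,a):=\pi\left(T_aA\cap\mathcal E_K(a)\right),\qquad\Gamma_K(\mathcal A,x):=\bigcap_{A\in\mathcal A,\ a\in A,\ \pi(a)=x}G_K(A,a).$$

An intersection over no indices is $\mathbb R^n$. The sets $G_K(A,a)$ are compact and convex, and they increase with $K$.

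The first lemma allows a vector satisfying the constraints to be carried from one point to another.

**Lemma 3.1.** *For every constraint family $\mathcal A$ there is a constraint family $\mathcal A'$ such that, for all $K\ge0$, $x,z\in\mathbb R^n$ and $g\in\Gamma_K(\mathcal A',x)$,*

$$\Gamma_K(\mathcal A,z)\cap\left(g+\mathcal E_K(z-x)\right)\ne\emptyset. \tag{3.1}$$

*In particular, $\Gamma_K(\mathcal A',x)\subseteq\Gamma_K(\mathcal A,x)$.*

*Proof.* For each $(A_0,\dots,A_n)\in\mathcal A^{n+1}$, decompose

$$\{(x,y,a^0,\dots,a^n):\ a^l\in A_l,\ \pi(a^l)=x+y\text{ for }l=0,\dots,n\}$$

into cells. Let $\mathcal A'$ consist of all these cells.

Take $g\in\Gamma_K(\mathcal A',x)$ and any $n+1$ pairs $(A_l,a^l)$ with $a^l\in A_l$ and $\pi(a^l)=z$. If there are no such pairs, (3.1) is trivial. The point $b:=(x,z-x,a^0,\dots,a^n)$ lies in one of the cells, which therefore has a tangent vector $(g,e,v^0,\dots,v^n)\in\mathcal E_K(b)$ at $b$.

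The defining relations give $v^l\in T_{a^l}A_l$ and $\pi(v^l)=g+e$. Hence $g+e$ lies in all the sets $G_K(A_l,a^l)\cap(g+\mathcal E_K(z-x))$. Helly's theorem for compact convex sets in $\mathbb R^n$ now yields (3.1). The last assertion is the case $z=x$. □

The second lemma shows that there is room to adjust such a vector along a sheet.

**Lemma 3.2.** *Let $\mathcal A$ be a constraint family and $Y$ a $j$-sheet. There are $C>0$ and a nonempty compact subanalytic set $Z$, with $\overline Y\setminus Y\subseteq Z\subseteq\overline Y$ and $\dim Z<j$, such that for all $z\in Y\setminus Z$:*

(a) *$\Gamma_K(\mathcal A,z)+e\subseteq\Gamma_{K+C\|e\|/\mathrm d(z,Z)}(\mathcal A,z)$ for all $e\in T_zY$ and $K\ge0$;*

(b) *$\mathrm d(z'-z,T_zY)\le C\|z'-z\|^2/\mathrm d(z,Z)$ for all $z'\in Y$.*

*Proof.* Let $\Phi:\Omega\to Y$ be the graph parametrization. Fix $A\in\mathcal A$ and $l\le j$. For $a\in A$ with $\pi(a)=\Phi(\xi)$, let $N(a)$ be the least $N\ge0$ for which there is $v$ with

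$$v\in T_aA,\qquad\pi(v)=\partial_l\Phi(\xi),\qquad|v_i|\le N|a_i|\ \text{ for all }i. \tag{3.2}$$

Put $N(a)=\infty$ if there is none. Let $N^*(\xi)$ be the supremum of $N(a)$ over all these $a$, with $\sup\emptyset=0$. Note that if $a(\xi)\in A$ is any selection with $\pi(a(\xi))=\Phi(\xi)$, then $\partial_la(\xi)$, where it exists, satisfies the first two conditions in (3.2).

We claim that $\{N^*=\infty\}$ has empty interior. Otherwise it contains a segment $\xi(t)$, $0<t<\epsilon$, traversed at unit speed in the $l$th coordinate direction. For $\tau>0$, select subanalytically $a(\tau,t)\in A$ over $\Phi(\xi(t))$ with $N(a(\tau,t))\ge\tau$. Lemma 2.3, applied to this selection extended by zero, gives $\tau\le C/\mathrm d(t,Z_\tau)$ for $t\notin Z_\tau$. Since $Z_\tau$ has at most $C$ points, we can choose $t$ with $\mathrm d(t,Z_\tau)$ bounded below independently of $\tau$. Letting $\tau\to\infty$ gives a contradiction.

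On $\Omega_1:=\{0<N^*<\infty\}$, select subanalytically $a(\xi)$ with $N(a(\xi))\ge N^*(\xi)/2$. Apply Lemma 2.3 to this selection in the variable $\xi_l$, and to $\varphi'$ in each variable, extending them by zero. Let $Z_0$ be the closure of the union, over all $A$ and $l$, of the resulting exceptional sets, the sets $\{N^*=\infty\}$, and the boundaries of $\Omega_1$ and $\Omega$. Then $\dim Z_0<j$ and

$$N^*(\xi)+\|\varphi''(\xi)\|\le C/\mathrm d(\xi,Z_0)\qquad\text{for }\xi\in\Omega\setminus Z_0. \tag{3.3}$$

Put $Z:=(\overline Y\setminus Y)\cup\Phi(\Omega\cap Z_0)$. This is the part of $\overline Y$ lying over $Z_0$, so it is compact. Let $z=\Phi(\xi)\notin Z$ and $\rho_0:=\mathrm d(\xi,Z_0)$. Lifting a shortest segment from $\xi$ to $Z_0$ shows that $Z\ne\emptyset$ and $\mathrm d(z,Z)\le\sqrt2\rho_0$.

Each $e\in T_zY$ is a combination of the $\partial_l\Phi(\xi)$ with coefficients of size at most $\|e\|$. Taking the same combination of the vectors in (3.2) and using (3.3) proves (a). Assertion (b) follows from (3.3) and Taylor's formula when $\|z'-z\|\le\rho_0/2$, and is immediate otherwise. □

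**Proposition 3.1.** *Let $X\subseteq\mathbb R^n$ be compact and subanalytic, and let $\mathcal A$ be a constraint family. There are $K\ge0$, $U:X\to\mathbb R$ and $g:X\to\mathbb R^n$ such that, for all $x,z\in X$, we have $g(x)\in\Gamma_K(\mathcal A,x)$ and*

$$U(z)\le U(x)+\langle g(x),z-x\rangle+\omega(z-x)+K\|z-x\|^2. \tag{3.4}$$

*Proof.* Suppose first that $X$ is finite. Lemma 2.4, applied to the identity on each $A\cap\pi^{-1}(x)$, gives $0\in\Gamma_K(\mathcal A,x)$ for large $K$. So $U=0$ and $g=0$ work, after enlarging $K$.

Now let $j:=\dim X\ge1$. Write $X=Y\cup Y_2\cup\dots\cup Y_q\cup X'$, with $\dim X'<j$ and the least possible number $q$ of $j$-sheets. We use lexicographic induction on $(j,q)$, for all constraint families simultaneously. Take $Z$ from Lemma 3.2 for $\mathcal A$ and $Y$, and put

$$W:=Z\cup\overline{Y_2}\cup\dots\cup\overline{Y_q}\cup\overline{X'}.$$

Then $W\subseteq X$ precedes $X$ in the induction, and $X\setminus W\subseteq Y\setminus Z$.

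Let $\mathcal B$ consist of the members of $\mathcal A$, the sheet $Y$, and the cells of a decomposition of $W$. Let $\mathcal B'$ be given by Lemma 3.1. The induction hypothesis for $(W,\mathcal B')$ supplies $K$, $U$ and $g$ on $W$. Below, $C$ denotes constants independent of the points involved. By (3.1) and (2.1),

$$\mathrm d\left(g(x)+\nabla\omega(z-x),\ \Gamma_K(\mathcal B,z)\right)\le C\|z-x\|\qquad(x\in W,\ z\in\mathbb R^n). \tag{3.5}$$

For $x\in W$, define

$$Q_x(z):=U(x)+\langle g(x),z-x\rangle+\omega(z-x)+(K+1)\|z-x\|^2,$$

and extend $U$ to $X$ by $U(z):=\inf_{x\in W}Q_x(z)$. This agrees with $U$ on $W$, and (3.4) holds with $K+1$ for $x\in W$ and $z\in X$. It remains to treat a point $z\in X\setminus W$. Put $\rho:=\mathrm d(z,W)$, so that $0<\rho\le\mathrm d(z,Z)$.

*Step 1: only points within distance $C\rho$ matter in the infimum.* Let $x'\in W$ be nearest to $z$, and let $M$ be the cell of $W$ containing $x'$. For $x\in W$, put $u:=x'-x$ and $v:=z-x'$. Then $\|v\|=\rho$ and $v\perp T_{x'}M$.

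Since $g(x')\in\Gamma_K(\mathcal B,x')\subseteq T_{x'}M$, inequality (3.5) at $x'$ gives

$$|\langle g(x)+\nabla\omega(u)-g(x'),v\rangle|\le C\rho\|u\|.$$

Bounding $U(x')$ by (3.4) on $W$ and using Lemma 2.1, we obtain

$$\begin{aligned}Q_x(z)-Q_{x'}(z)&\ge\langle g(x)+\nabla\omega(u)-g(x'),v\rangle+R(u,v)+\|u\|^2+2(K+1)\langle u,v\rangle\\&\ge\|u\|^2-C\rho\|u\|-C\rho^2.\end{aligned}$$

Hence $U(z)$ is finite, and there is a minimizing sequence $\{x_i\}\subseteq W$ with $\|z-x_i\|\le C\rho$.

*Step 2: definition of $g(z)$.* By (3.5), each $\nabla Q_{x_i}(z)$ is within $C\rho$ of $\Gamma_K(\mathcal B,z)$, which is a compact subset of $\Gamma_K(\mathcal A,z)\cap T_zY$. Along a subsequence, therefore,

$$\nabla Q_{x_i}(z)\to\hat g+e+\zeta,$$

where $\hat g\in\Gamma_K(\mathcal A,z)$, $e\in T_zY$, $\zeta\perp T_zY$ and $\|e\|,\|\zeta\|\le C\rho$. Set $g(z):=\hat g+e$. Lemma 3.2(a) gives $g(z)\in\Gamma_{K+C}(\mathcal A,z)$.

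*Step 3: inequality (3.4) based at $z$.* For $z'\in X$, Lemma 2.1 gives

$$U(z')\le Q_{x_i}(z')\le Q_{x_i}(z)+\langle\nabla Q_{x_i}(z),z'-z\rangle+\omega(z'-z)+C\|z'-z\|^2.$$

In the limit, this is the required inequality with the additional term $\langle\zeta,z'-z\rangle$. That term is at most $C\|z'-z\|^2$. For $z'\in W$ this holds because $\rho\le\|z'-z\|$, and for $z'\in Y$ it follows from Lemma 3.2(b). Enlarging $K$ completes the induction. □

We can now state the main result of this section.

**Theorem 3.1.** *Let $f$ be $C^1$ and subanalytic on $\mathbf B(x^*,2r_0)$. There are $K\ge0$, $\Psi:\mathbf B(x^*,r_0)\to\mathbb R$ and $g:\mathbf B(x^*,r_0)\to\mathbb R^n$ such that, for all $x,z\in\mathbf B(x^*,r_0)$,*

$$\Psi(z)\le\Psi(x)+\langle g(x),z-x\rangle+\omega(z-x)+K\|z-x\|^2, \tag{3.6}$$

$$\|f'(x)g(x)-E(f(x))\|\le K\|f(x)\|, \tag{3.7}$$

$$|\Psi(x)-\omega(x-x^*)|\le K\|x-x^*\|^2. \tag{3.8}$$

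*Proof.* Assume $x^*=0$. Apply Proposition 3.1 to $X=\mathbf B(0,r_0)$, with $\mathcal A$ consisting of the graph of $f$ over the open ball of radius $2r_0$. Put $\Psi:=U-U(0)$. Then (3.6) holds, $g(x)\in\mathcal E_K(x)$, and $f'(x)g(x)\in\mathcal E_K(f(x))$.

By (2.1), we obtain (3.7) with a larger $K$, as well as $g(0)=0$ and $\langle g(x),x\rangle=2\omega(x)+O(\|x\|^2)$. Using (3.6) from $0$ to $x$, and from $x$ to $0$, gives the two halves of (3.8). □

## 4 Convergence analysis of the modified inexact LMM and its global version

We work under the following assumption, which holds at every zero of an analytic map.

**(A)** $f(x^*)=0$, and on some ball $\mathbf B(x^*,2r_0)$ the map $f$ is subanalytic and $f'$ is Lipschitz continuous with modulus $L>0$.

A direction $d=f'(x)^Ts$ is called *admissible* at $x$ if $s$ satisfies (1.3) there. A sequence that terminates is regarded as constant from then on.

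Suppose that (A) and (1.4) hold. Put $C_L:=3L+L^2$, and define

$$b:=1,\quad\vartheta:=\theta\quad\text{if }\delta<1;\qquad b:=\min\{1,1/C_L\},\quad\vartheta:=\sqrt{b/2}\quad\text{if }\delta=1.$$

In both cases $\vartheta^2<b\le1$. With $\Psi$ from Theorem 3.1, set

$$H(t):=t^{2-\delta}\log\frac1t,\quad H(0):=0,\qquad V(x):=\Psi(x)+\frac b{2-\delta}H(\|f(x)\|).$$

By (3.8), after decreasing $r_0$,

$$V(x)\ge\tfrac12\omega(x-x^*)\ge\|x-x^*\|^2\ \text{ on }\mathbf B(x^*,r_0),\qquad\lim_{x\to x^*}V(x)=0. \tag{4.1}$$

**Lemma 4.1.** *Suppose that (A) and (1.4) hold, and let $\sigma\in(0,1)$. There are $r_1\in(0,r_0)$ and $c>0$ with the following properties. Let $x\in\mathbf B(x^*,r_1)$, $f(x)\ne0$ and $\alpha\in(0,1]$.*

(a) *If $d$ is admissible and $x_+=x+\alpha d$, then $V(x_+)\le V(x)-c\alpha H(\|f(x)\|)$.*

(b) *If $x_+=x-\alpha\nabla\phi(x)$ and $\phi(x_+)\le\phi(x)-\sigma\alpha\|\nabla\phi(x)\|^2$, then $V(x_+)\le V(x)$.*

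*In both cases $x_+\in\mathbf B(x^*,r_0)$.*

*Proof.* Write $f=f(x)$, $J=f'(x)$, $F=\|f\|$, $F_+=\|f(x_+)\|$, $\lambda=F^\delta$, $\ell=\log(1/F)$ and $h=F^2/\lambda$. Thus $H(F)=\ell h$. By (1.4), for small $r_1$,

$$\ell>1,\qquad F^2\le h\le F,\qquad\theta F^\nu\le\vartheta F,\qquad bC_LF/\lambda\le1. \tag{4.2}$$

The constants $C$ below do not increase when $r_1$ decreases. Since $\log t\le t$, every vector $v$ satisfies

$$\omega(v)\le\tfrac\ell2\|v\|^2+\tfrac12F\|v\|. \tag{4.3}$$

(a) Let $d=J^Ts$ have residual $r$, and put $y:=f+Jd=r-\lambda s$. From $(JJ^T+\lambda\mathbb I_m)s=r-f$ we get

$$\|s\|\le2F/\lambda,\qquad\|d\|^2\le\langle s,r-f\rangle\le4h,\qquad\|y\|\le3F.$$

In particular, $F\|d\|\le2h$, and $x_+\in\mathbf B(x^*,r_0)$ for small $r_1$. Expanding $\|r\|^2=\|y+\lambda s\|^2$ gives

$$\langle f,s\rangle=\langle y,s\rangle-\|d\|^2\le\frac{\|r\|^2-\|y\|^2}{2\lambda}-\|d\|^2.$$

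By (3.7), $\langle g(x),d\rangle=\langle Jg(x),s\rangle\le\ell\langle f,s\rangle+2Kh$. Hence (3.6) and (4.3) yield

$$\Psi(x_+)-\Psi(x)\le\frac{\alpha\ell}2\left(\frac{\|r\|^2-\|y\|^2}\lambda-\|d\|^2\right)+C\alpha h. \tag{4.4}$$

Next, $f(x_+)$ differs from $(1-\alpha)f+\alpha y$ by at most $\frac L2\alpha^2\|d\|^2$. Therefore

$$F_+^2-F^2\le\alpha\left(\|y\|^2-F^2+C_LF\|d\|^2\right),\qquad|F_+-F|\le C\alpha F.$$

Write $H(F_+)=\ell F_+^{2-\delta}+F_+^{2-\delta}\log(F/F_+)$. The last term is nonpositive if $F_+\ge F$, and otherwise it is at most $F^{1-\delta}(F-F_+)\le C\alpha h$. By concavity of $t\mapsto t^{1-\delta/2}$,

$$F_+^{2-\delta}-F^{2-\delta}\le\frac{2-\delta}{2\lambda}\left(F_+^2-F^2\right).$$

Together with (4.2), these estimates give

$$\frac b{2-\delta}\left(H(F_+)-H(F)\right)\le\frac{\alpha\ell}2\left(\frac{b\|y\|^2-bF^2}\lambda+\|d\|^2\right)+C\alpha h. \tag{4.5}$$

Adding (4.4) and (4.5), and using $b\le1$, we obtain

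$$V(x_+)-V(x)\le-\tfrac12(b-\vartheta^2)\alpha\ell h+C\alpha h.$$

As $\ell$ is large for small $r_1$, assertion (a) holds with $c=(b-\vartheta^2)/4$.

(b) The step $v=-\alpha J^Tf$ satisfies $\|v\|\le C\alpha F$ and $\|v\|^2\le(F^2-F_+^2)/(2\sigma)$. So $x_+\in\mathbf B(x^*,r_0)$ for small $r_1$, and (3.6), (3.7) and (4.3) give

$$\Psi(x_+)-\Psi(x)\le-\alpha(\ell-C)F^2+\frac\ell{4\sigma}\left(F^2-F_+^2\right).$$

Since $H'(t)\ge t(\ell-1)/\lambda$ for $0<t\le F$, we also have

$$H(F)-H(F_+)\ge\frac{\ell-1}{2\lambda}\left(F^2-F_+^2\right).$$

Assertion (b) follows because $\lambda\to0$ and $\ell\to\infty$ as $x\to x^*$. □

**Remark 4.1.** Let $0<\epsilon\le r_1$. Suppose that a sequence uses only steps of types (a) and (b), and that some iterate $x_{k_0}\in\mathbf B(x^*,r_0)$ has $V(x_{k_0})\le\epsilon^2$. By (4.1) and induction, $\|x_k-x^*\|^2\le V(x_k)\le\epsilon^2$ for all $k\ge k_0$. Consequently, under (1.4), such a sequence converges to any accumulation point at which (A) holds.

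The local convergence theorem follows.

**Theorem 4.1.** *Suppose that (A) and (1.4) hold. For each $\epsilon>0$ there is $\hat r>0$ such that every sequence generated by Algorithm MILM from $x_0\in\mathbf B(x^*,\hat r)$ stays in $\mathbf B(x^*,\epsilon)$, converges to a zero of $f$, and satisfies*

$$\sum_{k=0}^\infty\|f(x_k)\|^{2-\delta}<\infty. \tag{4.6}$$

*Proof.* We may assume $\epsilon\le r_1$. Choose $\hat r\le\epsilon$ with $V\le\epsilon^2$ on $\mathbf B(x^*,\hat r)$. By Remark 4.1, the sequence stays in $\mathbf B(x^*,\epsilon)$. Summing Lemma 4.1(a) gives $c\sum_kH(\|f(x_k)\|)\le V(x_0)$, and (4.6) follows.

Thus any accumulation point $\bar x$ is a zero of $f$ in $\mathbf B(x^*,r_1)$, so (A) holds at $\bar x$. Remark 4.1, applied at $\bar x$, gives $x_k\to\bar x$. □

At an isolated zero with a Hölder error bound of order at most $\frac12$, we also obtain a rate for the iterates.

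**Corollary 4.1.** *In Theorem 4.1, suppose also that $\mu\|x-x^*\|\le\|f(x)\|^\beta$ near $x^*$, where $\mu>0$ and $0<\beta\le\frac12$. Put $\gamma:=\frac{2-\delta}\beta-2\ge0$. For small $\hat r$, we have $\|x_k-x^*\|=O(k^{-1/\gamma})$ if $\gamma>0$, and the convergence is R-linear if $\gamma=0$.*

*Proof.* Assume that the algorithm does not terminate. Let $w(t):=t^2\log(1/t)$, which is increasing near $0$, and define small numbers $\rho_k>0$ by $w(\rho_k)=V(x_k)$. By (4.1), (3.8), the error bound and $2\beta\le2-\delta$,

$$\tfrac14w(\|x_k-x^*\|)\le w(\rho_k)\le Cw(\|f(x_k)\|^\beta).$$

Hence $\|x_k-x^*\|\le C\rho_k$ and $\rho_k\le C\|f(x_k)\|^\beta$. Lemma 4.1(a) now gives

$$w(\rho_k)-w(\rho_{k+1})\ge c'\rho_k^{2+\gamma}\log(1/\rho_k)$$

for some $c'>0$. Since $w'\le2\rho_k\log(1/\rho_k)$ on $(0,\rho_k]$, we get $\rho_{k+1}\le\rho_k(1-\frac{c'}2\rho_k^\gamma)$. For $\gamma=0$ this is linear decay. For $\gamma>0$ it gives $\rho_{k+1}^{-\gamma}\ge\rho_k^{-\gamma}+\gamma c'/2$. □

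**Remark 4.2.** These exponents cannot be improved in general, even with exact steps. Let $f(t)=t^p$ with an integer $p\ge3$, so that $\beta=1/p$ and $\gamma=p(2-\delta)-2>0$. From small $t_0>0$, the exact iterates satisfy $t_k>t_{k+1}\ge t_k(1-pt_k^\gamma)$. Hence $t_k\ge ck^{-1/\gamma}$ and $\sum_k|f(t_k)|^{2-\delta-2/p}=\infty$.

We turn to the global version [3, Algorithm 4.1] with the Armijo rule. That algorithm takes the full admissible step if it reduces $\|f\|$ by a fixed factor. Otherwise it backtracks from the unit step along either the admissible direction or $-\nabla\phi$, according to a descent test. Every step is therefore of type (a) or (b) in Lemma 4.1, and Remark 4.1 gives the following result.

**Theorem 4.2.** *Suppose that (1.4) holds. If a sequence generated by the global version with the Armijo rule has an accumulation point $x^*$ satisfying (A), then the whole sequence converges to $x^*$.*

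In [3, Theorem 4.1], convergence was obtained, with a superlinear rate, from an error bound of order $\beta>\sqrt{2/(2+\delta)}$. Theorem 4.2 does not cover the Wolfe and Goldstein rules, which permit step sizes greater than one.

## 5 Counterexamples

We now show that each restriction in (1.4) is necessary. Fix $\theta\in(0,1)$. In each example, the origin is the only zero of $f$. The examples are worst-case constructions, with chosen starting points or residuals.

**Example 5.1** ($\nu<1$). Let $f(x)=x$ on $\mathbb R^2$. The choice $s=0$ satisfies (1.3) whenever $0<\|x\|^{1-\nu}\le\theta$. So the iteration can remain at any such point.

**Example 5.2** ($\delta=\nu=1$). Put $\epsilon:=\theta/2$, $M:=7/\epsilon^2$ and

$$f(z,t):=M\left(z^2+t^2+\tfrac12zt,\ \epsilon(z^2-t^2)\right).$$

At $x=(z,0)$ with $z>0$, we have

$$f=Mz^2\begin{pmatrix}1\\\epsilon\end{pmatrix},\qquad J=Mz\begin{pmatrix}2&1/2\\2\epsilon&0\end{pmatrix}.$$

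Choose $s:=M^{-1}(4,-\frac9{2\epsilon})^T$. Then $\|s\|\le\epsilon$, $d=J^Ts=(-z,2z)^T$ and $f+Jd=Mz^2(0,-\epsilon)^T$. Since $\lambda=\|f\|$,

$$\|r\|=\|f+Jd+\lambda s\|\le2\epsilon\|f\|=\theta\|f\|.$$

Thus the step from $(z,0)$ to $(0,2z)$ is admissible. Interchanging the variables only changes the sign of $f_2$, so the step from $(0,z)$ to $(2z,0)$ is admissible too. Hence there are sequences, starting arbitrarily near the origin, with $\|x_k\|=2^k\|x_0\|$.

**Example 5.3** ($\delta>1$, exact steps). Choose an integer $p\ge2$ with $p(\delta-1)\ge2$. For a small $\kappa>0$, put

$$u:=z^2+t^{2p},\qquad\chi(t):=t^{2p+2}(1-t/\kappa),\qquad f(z,t):=\left(u,\ tu-\chi(t)\right).$$

We show that, for every $t_0\in(0,\kappa/4]$, there is a starting point $(z_0,t_0)$ with $|z_0|\le t_0^p$ whose exact iterates satisfy $\|f(x_k)\|\ge t_0^{2p}$ for all $k$. The idea is that $z/t^p$ follows Newton's iteration for $\zeta^2+1=0$, while the second equation pushes $t$ away from zero.

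Write $\zeta:=z/t^p$, and consider

$$D:=\left\{(z,t):\ 0<t\le2\kappa,\ \tfrac12\le|\zeta|\le\tfrac23\right\}.$$

All constants in the $O$-terms below are independent of $\kappa$. On $D$ we have $|\chi|\le t^{2p+2}$, $\chi'=O(t^{2p+1})$ and $\lambda=O(t^{2p\delta})=O(t^{2p+4})$. For small $\kappa$, the quantity $\sigma:=u-\chi'$ lies in $[t^{2p},2t^{2p}]$.

Write the exact step as $d=(t^pa,b)$, and put $y:=f+Jd$. Then

$$y_1=t^{2p}(1+\zeta^2+2\zeta a)+2pt^{2p-1}b,\qquad y_2=ty_1+\sigma b-\chi. \tag{5.1}$$

With $w:=y_1+ty_2$, the equation $J^Ty+\lambda d=0$ reads

$$2\zeta w+\lambda a=0,\qquad2pt^{2p-1}w+\sigma y_2+\lambda b=0.$$

The first equation gives $w=O(t^{2p+4}|a|)$. Substituting $(1+t^2)y_2=tw+\sigma b-\chi$ in the second gives

$$\left(\sigma^2+(1+t^2)\lambda\right)b=\sigma t^{2p+2}\left(1-t/\kappa+O(t|a|)\right). \tag{5.2}$$

It follows successively that

$$b=O(t^2(1+|a|)),\qquad y_2=O(t^{2p+2}(1+|a|)),\qquad y_1=O(t^{2p+3}(1+|a|)).$$

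So (5.1) yields $1+\zeta^2+2\zeta a=O(t(1+|a|))$. For small $\kappa$ this forces $a=O(1)$. The next iterate therefore satisfies

$$t_+=t+b=t+O(t^2),\qquad\zeta_+=\frac{\zeta^2-1}{2\zeta}+O(t). \tag{5.3}$$

Fix $\kappa$ so small that (5.2) and (5.3) have the following consequences on $D$.

- We have $|b|\le\kappa/4$, with $b>0$ for $t\le\kappa/2$ and $b<0$ for $t\ge3\kappa/2$. Thus $t\in[t_0,2\kappa]$ implies $t_+\in[t_0,2\kappa]$.
- If $|\zeta|=\frac12$, then $|\zeta_+|>\frac23$. If $|\zeta|=\frac23$, then $|\zeta_+|<\frac12$. Indeed, the leading term for $\zeta_+$ has absolute value $\frac34$ and $\frac5{12}$, respectively.

Start from $(\zeta_0t_0^p,t_0)$ with $\zeta_0\in I_0:=[\frac12,\frac23]$. Suppose that $I_k\subseteq I_0$ is a compact interval on which $x_0,\dots,x_k\in D$, and on which $|\zeta_k|$ takes both values $\frac12$ and $\frac23$. The function $|\zeta_{k+1}|$ is continuous on $I_k$. By the two properties above and the intermediate value theorem, some compact subinterval $I_{k+1}$ has the same properties with $k+1$ in place of $k$.

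For $\zeta_0\in\bigcap_kI_k$, all iterates lie in $D$ and have $t_k\ge t_0$. Hence $\|f(x_k)\|\ge t_0^{2p}$ for all $k$, as claimed.

Combining the examples with section 4 gives the main result.

**Theorem 5.1.** *Let $\delta,\nu>0$ and $\theta\in(0,1)$. The following are equivalent.*

(i) *$\delta\le1\le\nu$ and $(\delta,\nu)\ne(1,1)$.*

(ii) *For all $m,n$, every zero of every real analytic map $f:\mathbb R^n\to\mathbb R^m$ has a neighborhood from which all sequences generated by Algorithm MILM converge to zeros of $f$.*

(iii) *The assertion in* (ii) *holds for polynomial maps $f:\mathbb R^2\to\mathbb R^2$ with exactly one zero.*

*Proof.* Theorem 4.1 shows that (i) implies (ii), and (ii) clearly implies (iii). If (i) fails, then $\nu<1$, or $\delta=\nu=1$, or $\delta>1$. Examples 5.1, 5.2 and 5.3, respectively, show that (iii) fails. □

Adding variables on which $f$ does not depend turns these examples into underdetermined ones. We close with the two comparisons announced in the introduction.

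**Remark 5.1.** Suppose that the tolerance $\theta\|f\|^\nu$ is imposed on the residual of the primal system (1.2). For $f(t)=t^p$, the step $d=0$ has residual of size $p|f(t)|^{2-1/p}$. If $\nu<2$ and $p(2-\nu)>1$, this step is accepted at all points sufficiently near the origin. So, for $\delta<1$, local convergence on all analytic systems requires $\nu\ge2$ with this primal test, whereas $\nu=1$ suffices with the dual test.

**Remark 5.2.** In Theorem 4.1, subanalyticity of $f$ cannot be replaced by analyticity of $\phi$. Given $\nu<\frac32$, choose a positive integer $a$ such that $\nu<1+a/p$, where $p:=2a+3$. Define

$$f(t):=t^p\left(\cos t^{-a},\ \sin t^{-a}\right),\qquad f(0):=0.$$

Then $f$ is $C^2$ and $\phi(t)=t^{2p}/2$. In particular, a Hölder error bound and the Łojasiewicz gradient inequality both hold.

For $t>0$, let $P$ be the orthogonal projection onto the range of $J=f'(t)$, and take $s:=-(f-Pf)/\lambda$. Then $J^Ts=0$ and

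$$\|r\|=\|Pf\|=\frac{|J^Tf|}{\|J\|}\le\frac{pt^{2p-1}}{at^{p-a-1}}=\frac pa\|f\|^{1+a/p}.$$

Hence the zero step is admissible at every sufficiently small $t>0$.
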